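# Online Classification with All Products of Multiple Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** Online multiple kernel classification competes with the best of $m$ given kernels. Many useful kernels, however, are *products* of simpler ones, such as the Gaussian kernel with one bandwidth per feature. We show that competing with all products costs only a logarithm of $m$. For any pool of $m$ nonnegative kernels, we give a deterministic, parameter-free algorithm that makes $O(F\log m\cdot\mathrm{polylog}\,F)$ mistakes, where $F$ is the Perceptron bound of the best product in hindsight. The degree, the number of kernels used and the scale of the data are unrestricted. The bound is optimal up to the factor $\mathrm{polylog}\,F$. For Gaussian kernels with arbitrary feature bandwidths, it reduces the dependence of known sample complexity bounds on the dimension from linear to logarithmic, which no uniform margin bound can do. The algorithm takes time exponential in its number of mistakes. For Gaussian-type pools, a second algorithm runs in quasi-polynomial time and keeps the logarithmic dependence on $m$, with a worse dependence on the margin.

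**Keywords** Online Learning · Multiple Kernels · Product Kernels · Automatic Relevance Determination · Perceptron · Mistake Bounds

## 1 Introduction

A kernel Perceptron is only as good as its kernel, which must be fixed before any data arrive. Hoi et al. (2013) proposed Online Multiple Kernel Classification (OMKC) to relax this requirement. OMKC runs one Perceptron for each of the kernels $\kappa_1,\dots,\kappa_m$ and combines them by Hedge. It makes $O(\min_jF(\kappa_j)+\ln m)$ mistakes, where

$$F(\kappa)=\min_{f\in\mathcal H_\kappa}\Big(\|f\|^2+2\sum_{t=1}^T\max(0,1-y_tf(x_t))\Big)$$

is the Perceptron bound. They left learning with infinitely many kernels as an open direction.

Every pool generates an infinite family by multiplication: $\kappa_\theta=\prod_j\kappa_j^{\theta_j}$. The products of one linear and one Gaussian kernel already include all the polynomial degrees and Gaussian widths from which Hoi et al. chose their experimental pool. With one Gaussian kernel per feature, the products are the automatic relevance determination (ARD) kernels

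$$\kappa_\theta(x,x')=\exp\Big(-\sum_{j=1}^m\theta_j(x_j-x'_j)^2\Big),\qquad\theta\in[0,\infty)^m. \tag{1}$$

OMKC cannot enumerate this family. The exponents have no known range, and even exponents in $\{0,1\}$ give $2^m$ kernels and a penalty of order $m$. The batch bounds that we know for (1) are also linear in $m$.

Our main result removes this penalty. For any pool of nonnegative kernels, one algorithm makes

$$O\big(F\,\ln^{12}(2F)\,\ln(2mF)\big)\ \text{ mistakes},\qquad F=\inf_\theta F(\kappa_\theta),$$

on every sequence. The vector $\theta$ may be dense and arbitrarily large. If $q$ of the kernels take negative values, the bound grows by $O(q)$. We prove that both terms are necessary, up to powers of $\ln F$. We also show that large-margin classifiers for (1) can be learned in quasi-polynomial time, with no assumption on the distribution of the data.

The proof rests on a geometric consequence of the margin. Examples with a large margin under a product kernel lie in a few balls of an unknown metric. Inside a ball, the product can be replaced by a small random sample of rescaled factors, and the sample sizes add up over the balls to about $F$. Each unknown scale can be read from the first example on which it matters. Thus some Perceptron with a short description predicts most labels, and a weighted vote can track it.

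Section 2 discusses earlier work. Section 3 gives the framework and the main theorem, Section 4 the faster algorithm, and Section 5 the lower bounds. Sections 6 and 7 contain open problems and conclusions. The main theorem is proved in Appendix A.

## 2 Related Work

We review the closest results in online learning and in kernel learning.

### 2.1 Online Learning

Online algorithms compete with a list of kernels (Jin et al. 2010; Hoi et al. 2013; Foster et al. 2017) or with their linear combinations (Jie et al. 2010). We keep the architecture of OMKC, a weighted majority (Littlestone and Warmuth 1994) of Perceptrons, but each of our Perceptrons builds its kernel from the examples.

The closest results on unknown feature scales concern *linear* predictors (Ross et al. 2013; Kotłowski 2017; Kempka et al. 2019). The regret bound of Kempka et al. covers every diagonal rescaling of the features, and can be tuned to depend only logarithmically on the dimension. Like these works, we measure scales against observed instances. For linear predictors a rescaling is absorbed by the weight vector, whereas in (1) it changes the function space.

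### 2.2 Kernel Learning

Learning feature bandwidths, products and polynomial combinations of kernels is well established (Chapelle et al. 2002; Argyriou et al. 2006; Varma and Babu 2009; Cortes et al. 2009; Afkanpour et al. 2013). These are batch methods.

At margin $1/B$ with $T$ examples, Srebro and Ben-David (2006) bound the estimation error for (1) by $\tilde O(\sqrt{(m+B^2)/T})$. Ying and Zhou (2007) and Ying and Campbell (2009) give related uniform bounds for Gaussian families. Cortes et al. (2010) obtain $O(\sqrt{B^2\ln m/T})$ for convex combinations of $m$ kernels. Applied to products of degree at most $p$, their $\ln m$ becomes $\ln\binom{m+p}{p}$, which is unbounded in $p$. Our result does not follow from uniform convergence (Section 5). Alon et al. (2021) study this phenomenon for general partial concept classes.

Our proofs borrow several standard tools:

- leverage-score sampling (Spielman and Srivastava 2011; de Carli Silva et al. 2016);
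- ball growing (Awerbuch 1985);
- degree truncation followed by selection of influential coordinates (Friedgut 1998);
- experts indexed by their update rounds (Ben-David et al. 2009);
- a halving argument from decision tree learning (Ehrenfeucht and Haussler 1989);
- the hyperbolic cosine potential in Hilbert space (Pinelis 1994).

## 3 Proposed Framework for Online Classification with Products of Kernels

We first fix the setting and describe its geometry, and then give the algorithm.

### 3.1 Problem Setting and Product Kernels

In round $t$ the learner sees $x_t\in\mathcal X$, predicts a label, and then sees $y_t\in\{-1,+1\}$. It is given positive semidefinite kernels $\kappa_1,\dots,\kappa_m$ with $\kappa_j(x,x)=1$. Kernels with $0<\kappa_j(x,x)\le1$ can be normalized first, which only increases positive margins. Each kernel has one of two types.

- An *ordinary* kernel is arbitrary. Its exponent $\theta_j$ is any nonnegative integer.
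- A *divisible* kernel has the form $\kappa_j=\exp(-d_j^2)$, where $d_j(x,x')=\|\psi_j(x)-\psi_j(x')\|$ for a map $\psi_j$ into a Hilbert space. Its exponent is any nonnegative real. Gaussian and Laplacian kernels are divisible.

Let $q$ be the number of kernels that take a negative value somewhere.

**Definition 1** A sequence is *$(B,k)$-separable* if there are a product $\kappa$ and a function $f\in\mathcal H_\kappa$ with $\|f\|\le B$ such that $y_tf(x_t)\ge1$ in all but at most $k$ rounds.

Throughout, $B\ge2$, $L=\ln(2B^2)$ and $R=\sqrt L$. All implicit constants are absolute, and "power of two" includes negative powers.

We replace each of the $q$ signed kernels by its square. Since $\kappa_j^{\theta_j}=\kappa_j^{\theta_j\bmod2}(\kappa_j^2)^{\lfloor\theta_j/2\rfloor}$, every original product then has the form

$$\kappa=\kappa_0\prod_{j=1}^m\kappa_j^{\theta_j},\qquad\kappa_1,\dots,\kappa_m\ge0,$$

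where $\kappa_0$ is one of $2^q$ known kernels with unit diagonal.

For an ordinary kernel put $d_j^2=1-\kappa_j$. This $d_j$ also has the form $\|\psi_j(x)-\psi_j(x')\|$. For $\lambda\in[0,\infty)^m$ define the pseudometric $\rho_\lambda=(\sum_j\lambda_jd_j^2)^{1/2}$, and let $\rho=\rho_\theta$. Then

$$|\kappa(x,x')|\le e^{-\rho(x,x')^2}. \tag{2}$$

We abbreviate $\rho(x_s,x_t)$ to $\rho(s,t)$, and likewise for other distances. For a $(B,k)$-separable sequence we fix $\kappa$ and $f$, and let $G$ be the set of rounds with $y_tf(x_t)\ge1$.

**Lemma 1** *Let $G_1,G_2,\ldots$ be nonempty subsets of $G$ at pairwise $\rho$-distance at least $R$. Let $b_r$ be the least norm of a function in $\mathcal H_\kappa$ with margin at least $1$ on $G_r$. Then $1\le b_r\le B$ and $\sum_rb_r^2\le2B^2$.*

*Proof* The bounds on $b_r$ follow from $\kappa(x,x)=1$ and the existence of $f$. By the KKT conditions, the minimizer is $f_r=\sum_{t\in G_r}\alpha_ty_t\kappa(x_t,\cdot)$ with $\alpha_t\ge0$ and $\sum_{t\in G_r}\alpha_t=b_r^2$. Hence $\langle f,f_r\rangle\ge b_r^2$. By (2), $|\langle f_r,f_{r'}\rangle|\le b_r^2b_{r'}^2/(2B^2)$ for $r\ne r'$. With $s=\sum_rb_r^2$ we obtain

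$$s^2\le B^2\Big\|\sum_rf_r\Big\|^2\le B^2s+s^2/2.\qquad\square$$

Scan $G$ in time order, and call a round a *landmark* if it is at distance at least $R$ from all earlier landmarks. Let $Z$ be the set of landmarks and $N=|Z|$. By Lemma 1 for singletons, and by construction,

$$N\le2B^2=e^L,\qquad\text{each }t\in G\text{ has a landmark }z(t)\le t\text{ with }\rho(t,z(t))<R. \tag{3}$$

### 3.2 The Proposed Framework

For a centre $c\in\mathcal X$, define the recentred kernel

$$U_{j,c}(x,x')=\begin{cases}\dfrac{\kappa_j(x,x')}{\kappa_j(x,c)\,\kappa_j(x',c)}-1,&\kappa_j\text{ ordinary},\\[3mm] d_j(x,c)^2+d_j(x',c)^2-d_j(x,x')^2,&\kappa_j\text{ divisible}.\end{cases}$$

We set $U_{j,c}(x,x)=\infty$ if $\kappa_j(x,c)=0$. In the divisible case, $U_{j,c}$ has the feature map $w_j(x)=\sqrt2(\psi_j(x)-\psi_j(c))$.

An *expert* for horizon $n$ is an online predictor specified by *advice*. The advice consists of $q$ bits that name $\kappa_0$, and of integers in $[-mn,mn]$ that describe the following four items.

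1. **Groups.** The advice lists landmark rounds and disjoint groups of landmarks. The centre $c_r$ of group $r$ is the instance of its earliest landmark.

2. **Routing.** The advice lists instructions $(t,z,z',j,h)$ with $z,z'\le t$. The expert starts with $\lambda=0$. In round $t$ it executes that round's instructions in order, each setting $\lambda_j=2^h/d_j(z,z')^2$. It then routes the round to the $\rho_\lambda$-nearest landmark $\hat z(t)\le t$, the earliest in case of ties, and to that landmark's group.

3. **Local kernels.** The advice gives an integer $\Delta$. For each group $r$ it lists *whole factors* $j$ and *rescaled factors* $(j,t^*,h)$, with repetitions allowed. For a rescaled factor write $U=U_{j,c_r}$, and let $\mu$ be the power of two with $\lfloor\log_2(\mu U(x_{t^*},x_{t^*}))\rfloor=h$. The factor is *active* in round $t$ if $t\ge t^*$ and $\mu U(x_t,x_t)\le1/\Delta$. Put $\bar U(s,t)=\mu U(x_s,x_t)$ if it is active in both rounds, and $\bar U(s,t)=0$ otherwise. For rounds routed to the same group, let
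$$K(s,t)=\kappa_0(x_s,x_t)\prod_{\rm whole}\kappa_j(x_s,x_t)\prod_{\rm rescaled}\frac{1+\bar U(s,t)}{\sqrt{(1+\bar U(s,s))(1+\bar U(t,t))}}. \tag{4}$$
For all other pairs, $K(s,t)=0$.

4. **Updates.** The advice lists a set $\mathcal U$ of rounds. In round $t$ the expert predicts $\operatorname{sign}\sum_{s\in\mathcal U,\,s<t}y_sK(s,t)$.

The prediction in round $t$ uses only $x_t$ and earlier examples. We fix a self-delimiting encoding with $O(\ln(mn))$ bits per integer and ignore trailing bits. An expert predicts $+1$ whenever its advice is malformed or its prediction is undefined.

> **Algorithm 1** Online classification with all products
>
> 1. **for** $n=64,128,256,\ldots$ **do**
> 2. &emsp;Create an expert of weight $1$ for each string of $n/8$ bits. Let $H$ be the empty list.
> 3. &emsp;**while** $|H|<n$ **do**
> 4. &emsp;&emsp;Receive $x$. Run every expert on $H$ followed by $x$.
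> 5. &emsp;&emsp;Predict the weighted majority of their predictions on $x$. Receive $y$.
> 6. &emsp;&emsp;On a mistake, halve the weights of the wrong experts and append $(x,y)$ to $H$.

**Theorem 1** *There is an absolute constant $C$ such that, for every pool, every $B\ge2$ and every $k\ge0$, the number of mistakes of Algorithm 1 on any $(B,k)$-separable sequence satisfies*

$$M\le C\big(k+q+B^2L^{12}\ln(2mB)\big). \tag{5}$$

*In particular, on every nonempty sequence, with $F$ the infimum of $F(\kappa)$ over all products $\kappa$,*

$$M=O\big(q+F\ln^{12}(2F)\ln(2mF)\big). \tag{6}$$

Appendix A contains the proof. The algorithm needs none of $B$, $k$, $\theta$ and $T$. Standard reductions give a regret bound and a batch bound.

**Corollary 1** *Let $M_0$ be the right side of (5) for $k=0$.*

*(a) Given $B$ and $T$, a randomized algorithm makes at most $k+M_0+\sqrt{TM_0\ln(T+1)/2}$ expected mistakes on every $(B,k)$-separable sequence of length $T$.*

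*(b) Run Algorithm 1 on $T$ independent examples from any distribution, and output its classifier from a uniformly random round. For every product $\kappa$ and every $f\in\mathcal H_\kappa$ with $\|f\|\le B$, the expected error is at most $C\Pr(yf(x)<1)+M_0/T$.*

*Proof* (a) For each set of at most $M_0$ rounds, run a copy of Algorithm 1 that receives labels only in those rounds. Algorithm 1 changes state only on mistakes. Hence the copy indexed by its mistakes on the subsequence $G$ errs at most $k+M_0$ times in all. There are at most $(T+1)^{M_0}$ copies, and Hedge with $E$ experts has regret at most $\sqrt{T\ln(E)/2}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

(b) The expected error equals $\mathrm E[M]/T$. Take expectations in (5). $\square$

Thus, for the ARD kernels (1), $O(B^2L^{12}\ln(2mB)/\epsilon)$ separable examples suffice for expected error $\epsilon$, whatever the bandwidths are.

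## 4 A Quasi-Polynomial Algorithm

Algorithm 1 takes time $2^{O(M)}$ per round. We now give a faster algorithm for pools of divisible kernels, such as (1). Time counts kernel evaluations and elementary operations on reals.

### 4.1 Classification by Local Monomials

A *test* is given by two rounds $z,z'$, indices $j_1,\dots,j_\ell$ and a side. Put

$$g(x)=\frac1\ell\sum_{i=1}^\ell\min\Big(1,\frac{d_{j_i}(x,x_z)}{d_{j_i}(z,z')}\Big).$$

An instance passes the left test if $g(x)<1/4$, and the right test if $g(x)>3/4$.

A *detector* $D$ consists of an interval $W$ of rounds, some tests, a centre $c=x_z$, a multi-index $\alpha$ written as a list of $|\alpha|$ indices, a round $t^*\in W$ and an integer $h$. The centre and the tests refer only to rounds up to $\min W$. Let

$$\omega_t=\bigotimes_jw_j(x_t)^{\otimes\alpha_j},\qquad\text{so that}\qquad\langle\omega_s,\omega_t\rangle=\prod_jU_{j,c}(x_s,x_t)^{\alpha_j}.$$

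Let $A$ be the power of two with $\lfloor\log_2(A/\|\omega_{t^*}\|)\rfloor=h$. The detector outputs $D_t=\omega_t/A$ if $t\in W$, $t\ge t^*$, $\|\omega_t\|\le A$ and $x_t$ passes all tests. In all other cases, including undefined ones, $D_t=0$. Thus $\|D_t\|\le1$, and $D_t$ depends only on $x_1,\dots,x_t$.

Let $C_1$ be a large absolute constant and $\gamma=e^{-C_1L^2}$. Let $\mathcal D_n$ be the set of detectors described by at most $C_1L^3$ integers in $[-mn,mn]$. Put $\eta=\gamma/2$ and $\Psi(S)=\cosh(\eta\|S\|)$.

> **Algorithm 2** Classification by local monomials
>
> 1. INPUT: $B$. Let $n$ be the least positive integer with $n>4\gamma^{-2}\ln(2|\mathcal D_n|)$. Let $H$ be empty.
> 2. **for** each new instance **do**
> 3. &emsp;Write $H=((x_s,y_s))_{s<t}$ and call the new instance $x_t$. Put $S_D=\sum_{s<t}y_sD_s$.
> 4. &emsp;Predict $\operatorname{sign}\sum_{D\in\mathcal D_n}\langle\nabla\Psi(S_D),D_t\rangle$.
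> 5. &emsp;On a mistake, append the example to $H$. If $|H|=n$, empty $H$.

**Theorem 2** *If all kernels are divisible, Algorithm 2 makes at most $(k+1)e^{O(L^2)}\ln(2m)$ mistakes on every $(B,k)$-separable sequence. Its time per round is $(2m)^{O(L^3)}e^{O(L^5)}$.*

The proof uses the following lemma.

**Lemma 2** *On every $(B,0)$-separable sequence of length $n\ge1/\gamma$, some $D\in\mathcal D_n$ has $\|\sum_ty_tD_t\|\ge\gamma n$.*

*Proof* Put

$$\Lambda=162L,\qquad\zeta=\frac{e^{-\Lambda/2}}{2B},\qquad\delta=\frac{\zeta^2}{128},\qquad\gamma_0=e^{-L}\Big(\frac{\delta}{2e^L}\Big)^{2L}.$$

Choose $\ell=O(L^2)$ with $2Le^{-\ell/32}\le\delta\gamma_0$.

*Step 1: one test.* Let $z,z'$ be landmarks with $\rho(z,z')\ge8R$. Draw $j_1,\dots,j_\ell$ independently, with probabilities $\theta_jd_j(z,z')^2/\rho(z,z')^2$. By the triangle inequality, $|g(x_t)-g(x_{z(t)})|$ is at most the average of the variables

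$$\min\big(1,\ d_{j_i}(t,z(t))/d_{j_i}(z,z')\big).$$

By Cauchy–Schwarz, each has mean at most $\rho(t,z(t))/\rho(z,z')\le1/8$. Call $t$ *regular* if $|g(x_t)-g(x_{z(t)})|<1/4$. By Hoeffding's inequality, some choice of indices leaves at most $e^{-\ell/32}n$ irregular rounds.

Since $g(x_z)=0$ and $g(x_{z'})=1$, regular rounds with $z(t)=z$ pass the left test, and those with $z(t)=z'$ pass the right test. A regular round that passes the left test has $g(x_{z(t)})<1/2$. One that passes the right test has $g(x_{z(t)})>1/2$.

*Step 2: isolating a ball.* Split the rounds into $N$ intervals, each beginning at a landmark, and let $W$ be the longest. Then $z(t)\le\min W$ for all $t\in W$. Start with $V=W$ and repeat the following.

Let $z$ be the most frequent value of $z(t)$ on $V$, and let $V'=\{t\in V:\rho(z(t),z)\ge8R\}$. If $|V'|\le\delta|V|$, stop. Otherwise let $z'$ be the most frequent value on $V'$, and apply Step 1 to $z,z'$. The regular rounds passing the two sides have disjoint sets of landmarks. We can therefore choose a side so that restricting $V$ to the regular rounds passing it at least halves $|\{z(t):t\in V\}|$. Add this test and restrict $V$.

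There are at most $\log_2N\le2L$ steps. Each keeps at least $\delta|V|/N-e^{-\ell/32}n$ rounds. By induction and the choice of $\ell$, this is at least $\delta|V|/(2e^L)$, and $|V|\ge\gamma_0n$ throughout.

At the end put $V_0=V\setminus V'$, $n_0=|V_0|\ge\gamma_0n/2$ and $c=x_z$. On $V_0$ we have $\rho(x_t,c)\le9R$. A round of $W\setminus V_0$ that passes all tests lies in $V'$ or is irregular for some test. There are at most $2\delta|V|\le4\delta n_0$ such rounds.

*Step 3: one monomial.* Let $u_\alpha=(\theta^\alpha/\alpha!)^{1/2}\bigotimes_jw_j^{\otimes\alpha_j}$. Expanding $\exp(\sum_j\theta_jU_{j,c})$ shows that $x\mapsto\kappa(x,c)(u_\alpha(x))_\alpha$ is a feature map for $\kappa$. Since $0<\kappa(x,c)\le1$, there are vectors $f_\alpha$ with

$$\sum_\alpha\|f_\alpha\|^2\le B^2,\qquad y_t\sum_\alpha\langle f_\alpha,u_\alpha(x_t)\rangle\ge1 .$$

On $V_0$ we have $\sum_{|\alpha|=i}\|u_\alpha(x_t)\|^2=(2\rho(x_t,c)^2)^i/i!\le\Lambda^i/i!$. The terms with $|\alpha|>10\Lambda$ thus contribute at most $Be^{-7\Lambda/2}\le1/2$ to the margin. Summing over $V_0$ and using Cauchy–Schwarz,

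$$\sum_{|\alpha|\le10\Lambda}\Big\|\sum_{t\in V_0}y_tu_\alpha(x_t)\Big\|^2\ge\frac{n_0^2}{4B^2}\ge\zeta^2n_0\sum_\alpha\sum_{t\in V_0}\|u_\alpha(x_t)\|^2 .$$

Compare the two sides term by term and cancel the scalar $\theta^\alpha/\alpha!$. For some $\alpha$ with $|\alpha|\le10\Lambda$,

$$\Big\|\sum_{t\in V_0}y_t\omega_t\Big\|\ge\zeta n_0\sigma,\qquad\text{where }\sigma^2=\frac1{n_0}\sum_{t\in V_0}\|\omega_t\|^2>0 .$$

Let $A$ be the power of two in $[4\sigma/\zeta,8\sigma/\zeta)$. The terms with $\|\omega_t\|>A$ have total norm at most $n_0\sigma^2/A\le\zeta n_0\sigma/4$. The terms with $\|\omega_t\|<\zeta\sigma/4$ also have total norm at most $\zeta n_0\sigma/4$. Hence some round of $V_0$ is of neither kind. Let $t^*$ be the first. It specifies $A$ through an integer $h=O(L)$.

The resulting detector is described by $O(L^3)$ integers, and

$$\Big\|\sum_ty_tD_t\Big\|\ge\frac{\zeta n_0\sigma}{2A}-4\delta n_0\ge\frac{\zeta^2n_0}{32}\ge\gamma n.\qquad\square$$

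*Proof of Theorem 2* The Hessian of $\Psi$ at $S$ has norm at most $\eta^2\Psi(S)$. For $\|v\|\le1$ we have $\Psi(S+v)\le e^\eta\Psi(S)$, so Taylor's formula gives

$$\Psi(S+v)\le(1+\eta^2)\Psi(S)+\langle\nabla\Psi(S),v\rangle .$$

On a mistake, the linear terms for $v=y_tD_t$ have a nonpositive sum over $D$. Thus when $|H|$ reaches $n$, we have $\sum_D\Psi(S_D)\le|\mathcal D_n|e^{\eta^2n}$. If $H$ were $(B,0)$-separable, Lemma 2 would give $e^{\eta\gamma n}/2\le|\mathcal D_n|e^{\eta^2n}$. This contradicts the choice of $n$.

Each completed list therefore contains a round outside $G$, and $M\le(k+1)n$. Finally, $\ln|\mathcal D_n|=O(L^3\ln(2mn))$ gives $n=e^{O(L^2)}\ln(2m)$, and a round takes time $|\mathcal D_n|\,\mathrm{poly}(n)$. $\square$

### 4.2 Summary of the Algorithms

Table 1: Guarantees on sequences separated with margin $1$ by a function of norm at most $B$.

| Method | Competing kernels | Mistakes | Cost per round |
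|---|---|---|---|
| OMKC (Hoi et al. 2013) | the pool | $O(B^2+\ln m)$ | $m$ Perceptrons |
| OMKC on an enlarged pool | integer products of degree $\le p$ | $O(B^2+\ln\binom{m+p}p)$ | $\binom{m+p}p$ Perceptrons |
| Algorithm 1 | all products | $O(q+B^2L^{12}\ln(2mB))$ | $2^{O(M)}$ |
| Algorithm 2 | all products of a divisible pool | $e^{O(L^2)}\ln(2m)$ | $(2m)^{O(L^3)}e^{O(L^5)}$ |

## 5 Lower Bounds

We first show that for $k=0$, Theorem 1 is optimal within a factor $O(L^{13})$. This factor does not depend on $m$.

**Theorem 3** *For all $B\ge2$ and $0\le q<m$, there is a pool of $m$ kernels, $q$ of them signed, on which every algorithm makes*

$$\Omega\big(q+B^2\ln(2+m/B^2)\big)$$

*expected mistakes on some $(B,0)$-separable sequence. For $q=0$ the pool is that of (1).*

*Proof* Let $d=m-q$ and $\mathcal X=\mathbb R^d\times\{\pm1\}^q$. Use a Gaussian kernel on each real coordinate and the kernel $x_jx_j'$ on each sign coordinate. Call a finite set *shattered* if all its labelings are $(B,0)$-separable. Under uniformly random labels, every algorithm errs on half of a shattered set in expectation.

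The $q$ points with exactly one sign equal to $-1$ are shattered, because every parity of the signs has norm $1$ under some product.

Let $r=\lfloor B^2/4\rfloor$. Suppose that the labels of a finite set are determined by some real coordinates, on which the points show at most $2r$ patterns. Let the exponents of these coordinates tend to infinity, and set the others to zero. The Gram matrix of the patterns tends to the identity, so the labeling is $(B,0)$-separable. In particular, $r$ points with distinct first coordinates are shattered.

Now suppose $h=\lfloor\log_2((d-1)/r)\rfloor\ge1$. Among the real coordinates other than the first, choose $r$ disjoint blocks, each indexed by $\{0,1\}^h$. For $a\le r$ and $i\le h$, let $x^{a,i}$ have first coordinate $a$, the value $s_i$ in coordinate $s$ of block $a$, and zeros in its other real coordinates. Given a labeling, select the first coordinate and, in each block $a$, the coordinate $s$ that encodes the labels of $x^{a,1},\dots,x^{a,h}$. The selected coordinates determine the labels and show at most $2r$ patterns. So these $rh$ points are shattered.

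The largest of the three sets has size $\Omega(q+B^2\ln(2+d/B^2))$. The theorem follows because $B^2\ln(2+m/B^2)\le B^2\ln(2+d/B^2)+q/2$. $\square$

Next, a bound that holds for *all* large-margin solutions needs $\Omega(m)$ examples. Corollary 1 therefore cannot be obtained by sharpening the uniform bounds of Section 2.2.

**Proposition 1** *Let $x$ be uniform on the standard basis $e_1,\dots,e_m$ of $\mathbb R^m$, and let $y=1$. For every sample of size at most $m/2$, some kernel (1) admits a function with norm at most $2$, margin at least $1$ on the sample, and error at least $1/2$.*

*Proof* Let $J$ index the unseen basis vectors. Put $\theta_j=0$ outside $J$ and let $\theta_j\to\infty$ on $J$. Take $f=\frac32\kappa_\theta(0,\cdot)-\frac1m\sum_{j\in J}\kappa_\theta(e_j,\cdot)$. Then $\|f\|^2\to9/4+|J|/m^2<4$. Also $f\to3/2$ on the sample, and $f(e_j)\to-1/m$ for $j\in J$. $\square$

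## 6 Discussions and Future Directions

First, we have not determined the exact power of $L$ in Theorem 1. The minimax bound may be the one in Theorem 3.

Second, neither algorithm is practical as it stands, and polynomial time faces a known barrier. As in the proof of Theorem 3, every function of $r$ coordinates of $\{0,1\}^m$ is separable under (1) with $B^2=2^{r+1}$. This includes the parities of $r$ coordinates, whose statistical query complexity is $m^{\Omega(r)}$ for $r\le\sqrt m$ (Blum et al. 1994). It remains open whether the running time of Algorithm 2 can be combined with the mistake bound of Algorithm 1.

Third, as in OMKC, the competing classifiers have no offset, and this is necessary. The functions $3\kappa_\theta(0,\cdot)-3/2$ realize every labeling of $e_1,\dots,e_m$ with margin at least $1$. Allowing an offset, or a sum of two products, therefore forces $m/2$ mistakes at constant norm.

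## 7 Conclusions

An online learner with $m$ nonnegative kernels can compete with all their products, at a cost logarithmic in $m$ and nearly linear in the best Perceptron bound. Each signed kernel adds a constant number of mistakes. These rates are optimal up to factors polylogarithmic in the inverse margin. In particular, for large-margin classification, competing with all feature bandwidths of a Gaussian kernel costs only a logarithm of the dimension, both online and from random samples.

## Appendix A: Proof of Theorem 1

The main step is to construct one good expert.

**Proposition 2** *There is an absolute constant $C_0$ with the following property. If $n\ge64$ and*

$$n\ge C_0\big(k+q+B^2L^{12}\ln(mn)\big), \tag{7}$$

*then on every $(B,k)$-separable sequence of length $n$, some expert with at most $n/8$ bits of advice makes at most $n/8$ mistakes.*

Sections A.1–A.4 prove the proposition. The advice may depend on the whole sequence, on $\kappa$ and on $f$. It names the true $\kappa_0$ and the landmarks $Z$ of (3).

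### A.1 Routing

**Lemma 3** *There are $O(B^2L)$ routing instructions under which $\rho(t,\hat z(t))\le51R$ for all but $n/25$ rounds $t\in G$.*

*Proof* *Step 1: a sparse metric.* Let $A_j$ be the Gram matrix of the vectors $\sqrt{\theta_j}\,\psi_j(x_z)$, $z\in Z$. Put $A=\sum_jA_j$ and $\sigma_j=\operatorname{tr}(A^+A_j)$, where $A^+$ is the pseudoinverse. Then $\sum_j\sigma_j\le N$ and $A_j\preceq\sigma_jA$. Hence

$$\theta_jd_j(z,z')^2\le\sigma_j\,\rho(z,z')^2\qquad(z,z'\in Z).$$

Let $\pi_j=\min(1,24L\sigma_j)$. Independently for each $j$, put $\vartheta_j=\theta_j/\pi_j$ with probability $\pi_j$, and $\vartheta_j=0$ otherwise.

For a pair of landmarks, $\rho_\vartheta(z,z')^2$ has mean $\rho(z,z')^2$. Each of its terms is either deterministic or at most $\rho(z,z')^2/(24L)$. Split the deterministic terms into pieces of at most this size. The Chernoff bound shows that the sum falls below half its mean with probability at most $e^{-3L}$. A union bound over the pairs gives probability at most $e^{-L}/2<1/4$. Two applications of Markov's inequality now show that some $\vartheta$ satisfies

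$$\rho_\vartheta^2\ge\rho^2/2\ \text{ on }Z\times Z,\qquad|\operatorname{supp}\vartheta|\le96LN,\qquad\sum_{t\in G}\rho_\vartheta(t,z(t))^2\le4nR^2 .$$

In particular, $\rho_\vartheta(t,z(t))\le10R$ for all but $n/25$ rounds $t\in G$.

*Step 2: revealing the weights.* The entries of $\vartheta$ are arbitrary reals and cannot be written in the advice. We instead raise $\lambda$ when needed, always keeping $\lambda\le\vartheta$.

Call a pair of landmarks *violated* if $\rho(z,z')\ge50R$ and $\rho_\lambda(z,z')\le20R$. In round $t$, while some pair $z,z'\le t$ is violated, issue the following instruction. Write $d_j=d_j(z,z')$. Since

$$\sum_j(\vartheta_j-2\lambda_j)d_j^2\ge1250R^2-800R^2\ge1,$$

some $j$ has $(\vartheta_j-2\lambda_j)d_j^2\ge1/m$. Let $\Gamma=2(20RN)^2$, and let $2^h$ be the largest power of two not exceeding $\min(\vartheta_jd_j^2,\Gamma)$. Set $\lambda_j=2^h/d_j^2$. Here $1/(2m)\le2^h\le\Gamma$, so $|h|\le mn$ by (7). There are two cases.

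- If $\vartheta_jd_j^2\le\Gamma$, then $\lambda_j$ rises from below $\vartheta_j/2$ to above it, and $j$ is never chosen again. This case occurs at most $96LN$ times.
- Otherwise $\lambda_jd_j^2$ rises from at most $(20R)^2$ to more than $(20RN)^2$. Consider the graph on all of $Z$, future landmarks included, that joins pairs with $\rho_\lambda\le20R$. Since $\lambda$ never decreases, this graph only loses edges. The landmarks $z,z'$ were adjacent, and by the triangle inequality they now lie in different components. This case occurs at most $N-1$ times.

So there are $O(B^2L)$ instructions in total.

Finally, let $t\in G$ satisfy $\rho_\vartheta(t,z(t))\le10R$. Since $\lambda\le\vartheta$ and $\hat z(t)$ is a nearest landmark, $\rho_\lambda(z(t),\hat z(t))\le20R$. This pair is not violated, so $\rho(z(t),\hat z(t))<50R$. By (3), $\rho(t,\hat z(t))\le51R$. $\square$

Call $t\in G$ *well routed* if $\rho(t,\hat z(t))\le51R$.

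### A.2 Grouping

Give each landmark the mass $n/N$ plus the number of well-routed rounds sent to it. The total mass is at most $2n$.

Pick a remaining landmark, and let $Y_i$ be the set of remaining landmarks within $\rho$-distance $103Ri$ of it. Take the least $i\ge0$ with $\operatorname{mass}(Y_{i+1})\le1.02\operatorname{mass}(Y_i)$. Make $Y_i$ a group, remove $Y_{i+1}$, and repeat. Since $1.02^i\le2N$, we have $i=O(L)$. The landmarks left without a group have total mass at most $0.02\cdot2n=n/25$.

Let $G_r$ be the set of well-routed rounds sent to group $r$. From now on we ignore groups with $G_r$ empty. Different groups are more than $103R$ apart, so the sets $G_r$ are more than $R$ apart. Each group has diameter $O(LR)$. By Lemma 1, and for a suitable integer $\Delta=O(L^3)$ with $\Delta\ge\max(100,2\ln(16B))$,

$$\sum_rb_r^2\le2B^2,\qquad2\rho(x_t,c_r)^2\le\Delta\quad(t\in G_r). \tag{8}$$

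### A.3 Sparsifying the Product in One Group

**Lemma 4** *For each group $r$ there are a random list of at most $N_r$ factors, a random vector $\hat g_r$, and random unit vectors $\hat\Phi_t$ for $t\in G_r$, with the following properties.*

*(a) $\langle\hat\Phi_s,\hat\Phi_t\rangle=K(s,t)$, where $K$ is given by (4) for this list.*

*(b) $\mathrm E\|\hat g_r\|^2\le4b_r^2$ and $\mathrm E N_r=O(\Delta^4b_r^2)$.*

*(c) For each $t\in G_r$, with probability at least $1-1/200$,*

$$y_t\langle\hat g_r,\hat\Phi_t\rangle\ge\frac1{40}-N_r2^{-n/2}\|\hat g_r\|. \tag{9}$$

*Proof* Write $c=c_r$ and $b=b_r$. All instances below are $x_t$ with $t\in G_r$, and we often omit the argument.

*Step 1: a finite tensor product.* For each ordinary $j$, take $\theta_j$ copies of a feature map of $\kappa_j$. For each divisible $j$, take $\lfloor2^\nu\theta_j\rfloor$ copies of the map

$$x\mapsto\frac{(1,\ 2^{-\nu/2}w_j(x))}{\sqrt{1+2^{-\nu}\|w_j(x)\|^2}},$$

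where $\nu$ is a large integer. Call all these maps $\phi_1,\dots,\phi_P$. Let $\phi_0$ be a feature map of $\kappa_0$, and put $\Phi=\phi_0\otimes\phi_1\otimes\dots\otimes\phi_P$.

As $\nu\to\infty$, the Gram matrix of $\Phi$ on $G_r$ tends to that of $\kappa$. Take the coefficients $\alpha_t$ from the proof of Lemma 1. For large $\nu$, the vector $g_0=\frac32\sum_{t\in G_r}\alpha_ty_t\Phi(x_t)$ has norm at most $2b$ and margin at least $1$ on $G_r$. We also take $\nu$ large enough that $2^{-\nu}\|w_j\|^2\le1/\Delta$ on $G_r$ for every divisible $j$.

For $i\ge1$ put $e_i=\phi_i(c)$, and write

$$\phi_i=a_ie_i+v_i,\qquad v_i\perp e_i,\qquad u_i=v_i/a_i,$$

with $\|u_i\|=\infty$ if $a_i=0$. Nonnegativity of the kernels gives $a_i\in[0,1]$. If $\phi_i$ comes from $\kappa_j$, then $u_i$ is a feature map of $s_iU_{j,c}$, where $s_i=1$ for ordinary $j$ and $s_i=2^{-\nu}$ for divisible $j$. In both cases $\|v_i(x)\|^2\le2s_id_j(x,c)^2$. By (8),

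$$\sum_i\|v_i\|^2\le\Delta. \tag{10}$$

*Step 2: influences.* Let $Q_i$ be the orthogonal projection onto $e_i^\perp$ in slot $i$. These projections commute. Put $Q=\sum_iQ_i$. By (10),

$$\langle\Phi,\exp(Q)\Phi\rangle=\prod_i\big(1+(e-1)\|v_i\|^2\big)\le e^{2\Delta}.$$

So the part of $\Phi$ in the eigenspaces of $Q$ with eigenvalue above $3\Delta$ has norm at most $e^{-\Delta/2}$. Let $g$ be the projection of $g_0$ onto the other eigenspaces, and put $I_i=\|Q_ig\|^2$. Since $2Be^{-\Delta/2}\le1/8$,

$$y\langle g,\Phi\rangle\ge7/8,\qquad\sum_iI_i=\langle g,Qg\rangle\le12\Delta b^2 .$$

Let $p_i$ be the least power of two that is at least $\min(1,\,128\Delta^3I_i+1/P)$. Then $\sum_ip_i=O(\Delta^4b^2)$. Call $i$ *light* if $p_i<1$. For light $i$,

$$I_i\le p_i/(128\Delta^3). \tag{11}$$

*Step 3: removing spikes.* Fix an example $(x,y)$. Call a light index $i$ a *spike* if $\|u_i\|^2>p_i/\Delta$. For a spike, $\|v_i\|^2=\|u_i\|^2/(1+\|u_i\|^2)\ge p_i/(2\Delta)$. By (11), $\sqrt{I_i}\le\|v_i\|/(8\Delta)$.

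Replace $\phi_i$ by $a_ie_i$ in $\Phi$, one spike at a time. Each replacement subtracts a vector of norm at most $\|v_i\|$ in the range of $Q_i$. In total, $\langle g,\Phi\rangle$ changes by at most $\sum_{\rm spikes}\|v_i\|\sqrt{I_i}\le1/8$.

Let $\Phi^-$ be $\Phi$ with each spike slot replaced by $e_i$. We have shown that $(\prod_{\rm spikes}a_i)\,y\langle g,\Phi^-\rangle\ge3/4$. The product lies in $[0,1]$, so

$$y\langle g,\Phi^-\rangle\ge3/4. \tag{12}$$

*Step 4: sampling.* For light $i$, draw independent $\xi_i\in\{0,1\}$ with mean $p_i$. Define the self-adjoint operator

$$S=\prod_{i\text{ light}}\big(1-Q_i+\xi_ip_i^{-1/2}Q_i\big),\qquad\text{so that}\qquad S^2=\prod_{i\text{ light}}\big(1+(\xi_i/p_i-1)Q_i\big).$$

It does not depend on the example, and $\mathrm ES^2$ is the identity. Put $\hat g_r=Sg$ and $X=\langle Sg,S\Phi^-\rangle$. Then

$$\mathrm E\|\hat g_r\|^2\le4b^2,\qquad\mathrm E\|S\Phi^-\|^2=1,\qquad\mathrm EX=\langle g,\Phi^-\rangle .$$

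We bound the variance of $X$. Let $J$ be the set of light indices that are not spikes. For $A\subseteq J$ write $Q_A=\prod_{i\in A}Q_i$ and $p_A=\prod_{i\in A}p_i$. The variables $\xi_i/p_i-1$ are independent and centred, with variance at most $1/p_i$. Also $Q_i\Phi^-=0$ for every spike. Hence

$$\operatorname{Var}X\le\sum_{\emptyset\ne A\subseteq J}\frac{\langle g,Q_A\Phi^-\rangle^2}{p_A}\le\sum_{i\in J}\frac1{p_i}\sum_{A\subseteq J\setminus\{i\}}\frac{\langle Q_ig,Q_iQ_A\Phi^-\rangle^2}{p_A}=\sum_{i\in J}\frac{\langle Q_ig,T_iQ_ig\rangle}{p_i}.$$

Here $T_i$ is a tensor product of operators. It has $v_iv_i^*$ in slot $i$, the operator $\phi_l\phi_l^*+v_lv_l^*/p_l$ in each slot $l\in J\setminus\{i\}$, and a rank-one projection in every other slot.

For $l\in J$ put $\beta=\|v_l\|^2/p_l\le1/\Delta$. The norm $\tau$ of $\phi_l\phi_l^*+v_lv_l^*/p_l$ is the top eigenvalue of the Gram matrix of $\phi_l$ and $v_l/\sqrt{p_l}$. Thus $\tau\ge1$ and $(\tau-1)(\tau-\beta)=\beta\|v_l\|^2$, which gives $\tau\le1+2\|v_l\|^2/\Delta$. By (10), $\|T_i\|\le e^2\|v_i\|^2$. Using (10) and (11),

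$$\operatorname{Var}X\le e^2\sum_{i\in J}\frac{I_i\|v_i\|^2}{p_i}\le\frac{e^2}{128\Delta^2}.$$

By (12) and Chebyshev's inequality, $yX\ge1/2$ except with probability $\Delta^{-2}$. By Markov's inequality, $\|S\Phi^-\|\le20$ except with probability $1/400$. So, with probability at least $1-1/200$, the unit vector $\tilde\Phi=S\Phi^-/\|S\Phi^-\|$ satisfies

$$y\langle\hat g_r,\tilde\Phi\rangle\ge1/40. \tag{13}$$

The normalization is defined because $a_i>0$ for $i\in J$.

*Step 5: writing the factors as advice.* Call an index *kept* if it is not light or if $\xi_i=1$. Let $N_r$ be the number of kept indices. Then $\mathrm EN_r=\sum_ip_i$, which completes (b).

The vector $\tilde\Phi$ is a tensor product of unit vectors. Slot $0$ is $\phi_0$, and the other slots are of three kinds.

- An index that is not kept has the constant slot $e_i$.
- A non-light copy of an ordinary kernel has the slot $\phi_i$. We list it as a whole factor.
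- Every other kept index has the normalization of $e_i+u_i/\sqrt{p_i}$ if $\|u_i\|^2/p_i\le1/\Delta$, and $e_i$ otherwise. For non-light copies of divisible kernels, this holds by the choice of $\nu$.

For an index of the third kind, $\mu=s_i/p_i$ is a power of two, and $u_i/\sqrt{p_i}$ is a feature map of $\mu U_{j,c}$. Let $t^*$ be the first round $t\in G_r$ with

$$2^{-n}\le\mu U_{j,c}(x_t,x_t)\le1/\Delta .$$

List the rescaled factor $(j,t^*,h)$, where $h=\lfloor\log_2(\mu U_{j,c}(x_{t^*},x_{t^*}))\rfloor\in[-n,0]$. From round $t^*$ on, the expert knows $\mu$ exactly. If there is no such round, omit the factor and put $t^*=\infty$.

Let $\hat\Phi_t$ be $\tilde\Phi(x_t)$ with each such slot replaced by $e_i$ when $t<t^*$. These vectors satisfy (a). A replaced slot either was already $e_i$ or had $\|u_i\|^2/p_i<2^{-n}$, so it moves by at most $2^{-n/2}$. Hence $\|\hat\Phi_t-\tilde\Phi(x_t)\|\le N_r2^{-n/2}$, and (13) gives (c). $\square$

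### A.4 Assembling the Expert

Apply Lemma 4 to every group. Place the groups in mutually orthogonal spaces and put $\hat g=\bigoplus_r\hat g_r$. By (8) and three applications of Markov's inequality, each failing with probability at most $1/4$, there is an outcome in which

$$\|\hat g\|^2\le32B^2,\qquad\sum_rN_r=O(B^2L^{12}),$$

and (9) fails in at most $n/50$ rounds. Fix this outcome, and call the other rounds of $\bigcup_rG_r$ *good*.

By (7), both $\|\hat g\|$ and $\sum_rN_r$ are at most $n$. Also $n^22^{-n/2}\le1/80$ for $n\ge64$. Thus every good round has $y_t\langle\hat g,\hat\Phi_t\rangle\ge1/80$.

Run the Perceptron on the unit vectors $\hat\Phi_t$ of the good rounds only, and let $\mathcal U$ be its set of update rounds. On unit vectors that a unit vector separates with margin $\epsilon$, the Perceptron updates at most $\epsilon^{-2}$ times (Novikoff 1962). Hence $|\mathcal U|\le32\cdot80^2B^2$.

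With this $\mathcal U$, the expert agrees with the Perceptron on every good round. Its number of mistakes is therefore at most

$$k+\frac n{25}+\frac n{25}+\frac n{50}+|\mathcal U|=k+\frac n{10}+O(B^2).$$

The terms count the rounds outside $G$, the badly routed rounds, the rounds without a group, the failures of (9), and the updates. The advice has $q+O(B^2L^{12}\ln(mn))$ bits. For large $C_0$, both quantities are at most $n/8$. This proves Proposition 2. $\square$

### A.5 The Mistake Bound

Suppose that Algorithm 1 completes a phase whose parameter $n$ satisfies (7). The final list $H$ is a subsequence of the input, so it is $(B,k)$-separable. By Proposition 2, some expert ends the phase with weight at least $2^{-n/8}$. Each mistake multiplies the total weight by at most $3/4$. Hence

$$2^{-n/8}\le2^{n/8}(3/4)^n,$$

which is false because $3/4<2^{-1/4}$.

So $M<2n^*$, where $n^*\ge64$ is the least power of two satisfying (7). Put $a=C_0B^2L^{12}$. Since $a\ln n\le n/2+a\ln(2a)$ and $\ln(2a)=O(\ln B)$, we get $n^*=O(k+q+B^2L^{12}\ln(2mB))$. This proves (5).

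For (6), note that $F\ge1$, because $|f(x)|\le\|f\|$ for every $f$ in the space of a product. Choose a product $\kappa$ with $F(\kappa)\le2F$, and let $f$ attain $F(\kappa)$. Then $\|2f\|^2\le8F$. Every round with $2y_tf(x_t)<1$ has hinge loss above $1/2$, so there are at most $2F$ such rounds. Apply (5) with $B=\sqrt{8F}$ and $k=2F$. $\square$

## References

Afkanpour, A., György, A., Szepesvári, C. and Bowling, M. (2013). A randomized mirror descent algorithm for large scale multiple kernel learning, *ICML*.

Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC learnability of partial concept classes, *FOCS*.

Argyriou, A., Hauser, R., Micchelli, C. A. and Pontil, M. (2006). A DC-programming algorithm for kernel selection, *ICML*.

Awerbuch, B. (1985). Complexity of network synchronization, *J. ACM* **32**(4).

Ben-David, S., Pál, D. and Shalev-Shwartz, S. (2009). Agnostic online learning, *COLT*.

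Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis, *STOC*.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*, Cambridge University Press.

Chapelle, O., Vapnik, V., Bousquet, O. and Mukherjee, S. (2002). Choosing multiple parameters for support vector machines, *Machine Learning* **46**.

Cortes, C., Mohri, M. and Rostamizadeh, A. (2009). Learning non-linear combinations of kernels, *NIPS*.

Cortes, C., Mohri, M. and Rostamizadeh, A. (2010). Generalization bounds for learning kernels, *ICML*.

de Carli Silva, M. K., Harvey, N. J. A. and Sato, C. M. (2016). Sparse sums of positive semidefinite matrices, *ACM Trans. Algorithms* **12**(1).

Ehrenfeucht, A. and Haussler, D. (1989). Learning decision trees from random examples, *Inf. Comput.* **82**(3).

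Foster, D. J., Kale, S., Mohri, M. and Sridharan, K. (2017). Parameter-free online learning via model selection, *NIPS*.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates, *Combinatorica* **18**(1).

Hoi, S. C. H., Jin, R., Zhao, P. and Yang, T. (2013). Online multiple kernel classification, *Machine Learning* **90**(2).

Jie, L., Orabona, F., Fornoni, M., Caputo, B. and Cesa-Bianchi, N. (2010). OM-2: An online multi-class multi-kernel learning algorithm, *IEEE Online Learning for Computer Vision Workshop*.

Jin, R., Hoi, S. C. H. and Yang, T. (2010). Online multiple kernel learning: Algorithms and mistake bounds, *ALT*.

Kempka, M., Kotłowski, W. and Warmuth, M. K. (2019). Adaptive scale-invariant online algorithms for learning linear models, *ICML*.

Kotłowski, W. (2017). Scale-invariant unconstrained online learning, *ALT*.

Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm, *Inf. Comput.* **108**(2).

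Novikoff, A. (1962). On convergence proofs on perceptrons, *Symposium on the Mathematical Theory of Automata*.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.* **22**(4).

Ross, S., Mineiro, P. and Langford, J. (2013). Normalized online learning, *UAI*.

Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances, *SIAM J. Comput.* **40**(6).

Srebro, N. and Ben-David, S. (2006). Learning bounds for support vector machines with learned kernels, *COLT*.

Varma, M. and Babu, B. R. (2009). More generality in efficient multiple kernel learning, *ICML*.

Ying, Y. and Campbell, C. (2009). Generalization bounds for learning the kernel, *COLT*.

Ying, Y. and Zhou, D.-X. (2007). Learnability of Gaussians with flexible variances, *JMLR* **8**.
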